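\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dep}{dep}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{On the nesting of inverses in block formulas for double and multiple saddle-point matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how deeply inverses must be nested in a formula for the inverse of a symmetric saddle-point matrix whose diagonal blocks are semidefinite with alternating signs. Formulas are independent of the dimensions and use only linear combinations, products, and inverses of the size of one diagonal block. For double saddle-point matrices we give a formula of depth two that holds whenever the matrix is invertible. For prescribed ratios of the block sizes and nullities, depth one is possible if and only if a diagonal block is maximally rank deficient, apart from one degenerate case. With $k\ge3$ blocks, the least depth of a formula for all invertible matrices is $\lceil\log_2(k+1)\rceil$ in block-tridiagonal form, $1+\lceil\log_2(k-1)\rceil$ in block-arrow form, and of order $\log k$ for every tree pattern. For the block-arrow form the growth is caused entirely by singular diagonal blocks.
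\end{abstract}

\section{Introduction}

Our starting point is the double saddle-point matrix
\begin{equation}\label{eq:K}
\K=\bmat{A&B^T&0\\ B&-D&C^T\\ 0&C&E},
\end{equation}
where $A,D,E\succeq0$ have orders $n$, $m$ and $p$. Such matrices occur in PDE-constrained optimization, poroelasticity and mixed finite element methods; see the survey \cite{BG26}. Versions with more blocks have been studied in block-tridiagonal form \cite{BSZ,SZ} and in block-arrow form \cite{BB26}.

If $A\succ0$ and $S_1=D+BA^{-1}B^T\succ0$, block elimination expresses $\K^{-1}$ through the inverse of $S_2=E+CS_1^{-1}C^T$. This nests three inverses, and the nesting is a main difficulty in constructing preconditioners. Beik, Greif and Trummer \cite{BGT} studied the invertibility of $\K$ when all diagonal blocks may be singular. Extending work of Estrin and Greif \cite{EG}, they found an explicit formula for $\K^{-1}$ when $A$ is maximally rank deficient, that is, $\nul(A)=m$ \cite[Theorem 3.4]{BGT}. No Schur complement is inverted in their formula. This suggests two questions. For which ranks can nested inverses be avoided? And how much nesting is needed in a single formula that covers all invertible matrices, whatever the ranks?

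To state the answers, let $G$ be a connected bipartite graph with $k$ vertices, and let $\varepsilon_i=\pm1$ take opposite values at adjacent vertices. A block matrix $\K=[K_{ij}]$, with $K_{ij}$ of size $n_i\times n_j$, has \emph{pattern} $G$ if $K_{ij}=0$ whenever $i$ and $j$ are distinct and not adjacent. We write $\cS(G)$ for the class of invertible real symmetric matrices with pattern $G$ and $\varepsilon_iK_{ii}\succeq0$, with arbitrary block sizes. The subclass with $\sum_i\nul(K_{ii})\le\nu$ is denoted by $\cS_\nu(G)$. Paths give the block-tridiagonal form and stars give the block-arrow form.

\emph{Expressions} are defined recursively. The block $K_{ij}$ is an expression of type $(i,j)$, and the identity of order $n_i$ is one of type $(i,i)$. We may take linear combinations, with fixed real coefficients, of expressions of one type. We may multiply expressions of types $(i,j)$ and $(j,l)$, and we may invert an expression of type $(i,i)$. Transposes are available through $K_{ji}=K_{ij}^T$. An expression is \emph{defined} at $\K$ if all inverses in it exist, and its \emph{depth} is the largest number of inverses nested in it.

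A \emph{formula} $\Phi$ is a $k\times k$ array whose $(i,j)$ entry is an expression of type $(i,j)$; its depth is the largest depth of an entry. It \emph{inverts} a class $\cC$ if it is defined and equal to $\K^{-1}$ at every $\K\in\cC$. The least depth of such a formula is denoted by $\dep\cC$. Pseudoinverses and null-space bases are not admitted, since they conceal an inversion and a rank decision. The formula of \cite{BGT} is written with a basis of $\ker(B)$, but it has an equivalent form of depth one; see Section~\ref{sec:double}.

We prove the following results.
\begin{itemize}
\item One explicit formula of depth two inverts all invertible matrices \eqref{eq:K} (Corollary~\ref{cor:two}).
\item If the block sizes and the nullities of $A$, $D$, $E$ are prescribed up to a common factor, depth one is possible exactly when $\nul(A)=m$, or $\nul(E)=m$, or $\nul(D)=n+p$, or $A=0$, $E=0$ and $m=n+p$ (Theorem~\ref{thm:one}). This is a converse to the results of \cite{BGT,EG}.
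\item We determine $\dep\cS(G)$ exactly for paths and stars, and up to a constant factor for all trees. For every $G$ it is at least $\log_3(2k+1)$ (Theorem~\ref{thm:many}). For block-arrow matrices, depth two suffices if the diagonal blocks are definite, whereas allowing them one null vector in total forces logarithmic depth.
\end{itemize}
The lower bounds also apply to preconditioners that are given by formulas and produce minimal polynomials of bounded degree (Corollary~\ref{cor:prec}).

It is known that some formula covers all invertible matrices: one applies block elimination to the normal equations \cite{KPV,Watt}. This gives depth three for \eqref{eq:K}, and depth $k$ in the block-arrow case, where $\K^2$ is full. Further inverse formulas for singular leading blocks are given in \cite{Bradley}; they use null-space bases or a selection of rows of $B$.

The closest lower bounds are due to Reutenauer \cite{Reu}. He proved that the inverse of a generic $k\times k$ matrix over a free skew field has inversion height $k$, and he related the nesting in expressions defined at the identity matrix to the cycle rank of a graph; see also \cite[Chapter 4]{BR}. Our lower bound for paths needs only definite blocks and should be regarded as a variant of the latter result. The bounds for stars and general graphs are of a different nature, since they fail for definite blocks. To our knowledge, neither these bounds nor the classification by nullities have appeared before.

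The formulas are constructed in Section~\ref{sec:formula}. Section~\ref{sec:tool} develops a method for lower bounds, and Section~\ref{sec:main} contains the main theorems. We close with some open questions in Section~\ref{sec:end}.

\medskip\noindent{\bf Notation.}
The dimension of $\ker(M)$ is $\nul(M)$, and $[M;N]$ is the matrix with $M$ stacked on $N$. Blocks of size zero are allowed, and the empty matrix counts as invertible. Direct sums are taken block by block, $(\K\oplus\K')_{ij}=K_{ij}\oplus K'_{ij}$. An expression is defined at $\K\oplus\K'$ if and only if it is defined at both summands, and its value is then the direct sum of the two values. For adjacent $i,j$ and $a,b\in\{0,1\}$ we use the following members of $\cS(G)$:
\[
\cE_i=[\,\varepsilon_i\,],\qquad \cE_{ij}^{ab}=\bmat{\varepsilon_ia&1\\1&\varepsilon_jb}.
\]
In the \emph{single} $\cE_i$, block $i$ has size one. In the \emph{pair} $\cE_{ij}^{ab}$, blocks $i$ and $j$ have size one. All other blocks are empty.

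\section{An explicit formula for the inverse}\label{sec:formula}

We begin with an observation from \cite[proof of Theorem 2.1]{BGT} and \cite[Lemma 2.1]{BSZ}, where it is made for paths.

\begin{proposition}\label{prop:ker}
Let $\K$ be real symmetric with pattern $G$ and $\varepsilon_iK_{ii}\succeq0$. If $\K u=0$, then $K_{ii}u_i=0$ for all $i$.
\end{proposition}
\begin{proof}
The off-diagonal terms cancel in $\sum_i\varepsilon_iu_i^T(\K u)_i$, which leaves $\sum_iu_i^T(\varepsilon_iK_{ii})u_i=0$.
\end{proof}

The next theorem uses augmentation of the diagonal blocks, as in \cite{GG} and \cite[Proposition 3.1]{BGT}. We augment the first block by a row operation and the third by a column operation. This preserves the zero in position $(3,1)$, so the two augmented blocks can be inverted independently. Semidefiniteness is not needed here.

\begin{theorem}\label{thm:formula}
Let $\K$ have the form \eqref{eq:K} with arbitrary symmetric $A$, $D$, $E$, and suppose that $A_+=A+B^TB$ and $E_+=E+CC^T$ are invertible. Put
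\begin{gather*}
X=A_+^{-1}B^T,\qquad Y=E_+^{-1}C,\qquad P=BX,\qquad Q=C^TY,\\
\Sigma=P(I-Q)+(I-P)Q+(I-P)D(I-Q).
\end{gather*}
Then $\K$ is invertible if and only if $\Sigma$ is invertible, and in that case
\begin{equation}\label{eq:inv}
\K^{-1}=\bmat{A_+^{-1}&X&X(D-2I)Y^T\\0&0&Y^T\\0&0&E_+^{-1}}
-\bmat{\xi\\ I-Q\\-Y}\Sigma^{-1}\bmat{-X^T&I-P&\eta},
\end{equation}
where $\xi=X\bigl(2Q-I+D(I-Q)\bigr)$ and $\eta=\bigl(2P-I+(I-P)D\bigr)Y^T$.
\end{theorem}
\begin{proof}
Let $\mathcal L$ be the identity with $B^T$ inserted in position $(1,2)$, and let $\mathcal R$ be the identity with $C^T$ inserted in position $(2,3)$. Then
\[
\mathcal L\K\mathcal R=\bmat{A_+&B^T(I-D)&B^T(2I-D)C^T\\ B&-D&(I-D)C^T\\ 0&C&E_+}.
\]
The submatrix $F$ formed by the four corner blocks is block triangular, and
\[
F^{-1}=\bmat{A_+^{-1}&X(D-2I)Y^T\\0&E_+^{-1}},\quad
F^{-1}\bmat{B^T(I-D)\\C}=\bmat{-\xi\\Y},\quad
\bmat{B&(I-D)C^T}F^{-1}=\bmat{X^T&-\eta}.
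\]
The Schur complement of $F$ is $-D+B\xi-(I-D)Q=-\Sigma$, which proves the first assertion. Let $\hat F$ be $F^{-1}$ with a zero middle block row and column inserted. Block elimination gives
\[
(\mathcal L\K\mathcal R)^{-1}=\hat F-[\xi;I;-Y]\,\Sigma^{-1}\bmat{-X^T&I&\eta}.
\]
Multiplication by $\mathcal R$ on the left and by $\mathcal L$ on the right yields \eqref{eq:inv}.
\end{proof}

\begin{corollary}\label{cor:two}
Let $A,D,E\succeq0$. Then $\K$ is invertible if and only if $A_+$, $E_+$ and $\Sigma$ are invertible. Hence formula \eqref{eq:inv}, of depth two, holds whenever $\K$ is invertible.
\end{corollary}
\begin{proof}
If $A_+x=0$, then $Ax=0$ and $Bx=0$, so $\K[x;0;0]=0$. The same argument applies to $E_+$. Now use Theorem~\ref{thm:formula}.
\end{proof}

On a tree, Theorem~\ref{thm:formula} can be applied recursively, in the manner of cyclic reduction \cite{Heller}. Augmentation keeps the subproblems invertible, much as impedance conditions do in hierarchical solvers for the Helmholtz equation \cite{GBM}.

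\begin{proposition}\label{prop:split}
Let $c$ be a vertex of a tree $G$. Divide the components of $G-c$ into two groups, with vertex sets $V_1$ and $V_2$, and let $G_l$ be the subtree on $V_l\cup\{c\}$. Then
\[
\dep\cS(G)\le1+\max\{\dep\cS(G_1),\dep\cS(G_2)\}.
\]
If $V_l$ is a single component, $G_l$ may be replaced by the subtree on $V_l$. If $V_l$ is empty, its term may be replaced by zero.
\end{proposition}
\begin{proof}
Let $\K\in\cS(G)$. Passing to $-\K$ if necessary, assume $\varepsilon_c=-1$. The ordering $V_1,c,V_2$ puts $\K$ in the form \eqref{eq:K}, where $A$ and $E$ are now block matrices. The matrix
\[
\K_1=\bmat{A&B^T\\B&-I}
\]
has pattern $G_1$ and the required signs. If $\K_1[x;y]=0$, then $y=0$ by Proposition~\ref{prop:ker}. Hence $\K[x;0;0]=0$ and $x=0$. Thus $\K_1\in\cS(G_1)$. It follows that the Schur complement $A_+$ is invertible, and that $A_+^{-1}$ is the leading part of $\K_1^{-1}$.

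If $V_1$ is a single component, it contains exactly one neighbor $i$ of $c$, and $\varepsilon_i=1$. Then $B^TB$ changes only the block $K_{ii}$, so $A_+$ itself belongs to the class of the subtree on $V_1$.

The blocks of $\K_1$ and $A_+$ are expressions of depth zero in the blocks of $\K$. The same considerations apply to $E_+$. Beyond $A_+^{-1}$ and $E_+^{-1}$, formula \eqref{eq:inv} needs only the inverse of $\Sigma$, which has type $(c,c)$.
\end{proof}

\section{Necessary conditions on the depth}\label{sec:tool}

To show that a formula is too shallow, we find a singular matrix at which it is still defined. This matrix will be complex and nonsymmetric, so we first check that its existence is a contradiction. Expressions are evaluated at such matrices by treating $K_{ij}$ and $K_{ji}$ as independent blocks.

\begin{proposition}\label{prop:complex}
Suppose that $\cS(G)$ has a member with block sizes $n_i$ and $\rank(K_{ii})=r_i$, and that $\Phi$ inverts all members with block sizes $2n_i$ and ranks $2r_i$. Let $\K$ be a complex matrix with pattern $G$, block sizes $n_i$ and $\rank(K_{ii})\le r_i$. If $\Phi$ is defined at $\K$, then $\K$ is invertible.
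\end{proposition}
\begin{proof}
Parametrize these complex matrices by their off-diagonal blocks and by $K_{ii}=\varepsilon_iF_iF_i'$, with $F_i\in\CC^{n_i\times r_i}$ and $F_i'\in\CC^{r_i\times n_i}$. The conditions $K_{ji}=K_{ij}^*$ and $F_i'=F_i^*$ define a real subspace $\mathbb H$, and the parameter space is $\mathbb H\oplus\mathrm i\mathbb H$. Let $\Omega\subset\mathbb H$ be the set where $\K$ is invertible and each $F_i$ has rank $r_i$. It is open in $\mathbb H$ and nonempty by assumption. Therefore a complex polynomial that vanishes on $\Omega$ is zero.

Replace each complex entry $a+\mathrm ib$ by $\left[\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right]$. This respects real linear combinations, products and invertibility. It takes a matrix from $\Omega$ to a member of $\cS(G)$ with sizes $2n_i$ and ranks $2r_i$. Hence $\Phi$ is defined on $\Omega$, and $\K\Phi(\K)=I$ there. This is a rational identity in the parameters, so it holds wherever $\Phi$ is defined.
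\end{proof}

We look for the singular matrix in families of the following kind. Fix \emph{rectangles} $\mathcal I_\tau\times\mathcal J_\tau$, $\tau=1,\dots,q$, of block positions allowed by the pattern. For a vector $d=(n_1,\dots,n_k;\rho_1,\dots,\rho_q)$ of nonnegative integers, let $\cM(d)$ be the set of block matrices with
\begin{equation}\label{eq:M}
K_{ij}=\sum_{\tau:\ (i,j)\in\mathcal I_\tau\times\mathcal J_\tau}U_{i\tau}V_{\tau j},
\qquad U_{i\tau}\in\CC^{n_i\times\rho_\tau},\quad V_{\tau j}\in\CC^{\rho_\tau\times n_j}.
\end{equation}
In other words, $\K$ is a sum of $q$ matrices, of which the $\tau$th is supported in the $\tau$th rectangle and has rank at most $\rho_\tau$. In particular, $\rank(\K)\le\sum_\tau\rho_\tau$. The set $\cM(d)$ grows with each $\rho_\tau$, and $\cM(d)\oplus\cM(d')\subset\cM(d+d')$.

\subsection{On the nullity of an expression}

We regard $U_{i\tau}$ and $V_{\tau j}$ as variables of types $(i,\tau)$ and $(\tau,j)$, and write $Z=(Z_a)$ for the list of all variables. A \emph{label} $v$ is a vertex or a rectangle, and $d_v$ is the corresponding entry of $d$. A \emph{pencil} is a square block matrix whose block rows and block columns carry the same list of labels, possibly with repetitions. A block in a row labeled $v$ and a column labeled $v'$ must be a linear combination of variables of type $(v,v')$ and, if $v=v'$, the identity.

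The first proposition is the standard linearization of a rational expression; see, for example, \cite{HW}.

\begin{proposition}\label{prop:lin}
For each expression $f$ of type $(i,i)$ there is a pencil $L_f$, independent of $d$, such that $\nul(L_f(Z))=\nul(f(\K))$ whenever $f$ is defined at the matrix $\K$ given by \eqref{eq:M}.
\end{proposition}
\begin{proof}
Substitute \eqref{eq:M} for the blocks. To each expression $f$ in the variables we assign a triple $(u,M,w)$. Here $M$ is a pencil, and $u$ and $w$ are a block row and a block column of zeros and multiples of identities. Wherever $f$ is defined, $M$ will be invertible and $f=uM^{-1}w$.

For an identity take $(I,I,I)$. For a variable $Z_a$ (or a zero block), a linear combination $c_1f_1+c_2f_2$, and a product $f_1f_2$, take respectively
\begin{gather*}
\left(\bmat{I&0},\bmat{I&-Z_a\\0&I},\bmat{0\\I}\right),\qquad
\left(\bmat{c_1u_1&c_2u_2},\bmat{M_1&0\\0&M_2},\bmat{w_1\\w_2}\right),\\
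\left(\bmat{u_1&0},\bmat{M_1&-w_1u_2\\0&M_2},\bmat{0\\w_2}\right).
\end{gather*}
If $f$ has type $(i,i)$, put $L_f=\left[\begin{smallmatrix}M&w\\u&0\end{smallmatrix}\right]$. The Schur complement of $M$ in $L_f$ is $-f$. This gives the equality of nullities, and shows that $([\,0\ \ {-I}\,],L_f,[0;I])$ is a triple for $f^{-1}$.
\end{proof}

We recall a basic theorem on noncommutative rank. For a space $\mathbb S$ of matrices and a subspace $\mathbb Y$, let $\mathbb S\mathbb Y$ be the span of all $Sy$ with $S\in\mathbb S$ and $y\in\mathbb Y$.

\begin{theorem}[{\cite{FR}; see also \cite[Theorem 1.4]{GGOW}}]\label{thm:nc}
Let $\mathbb S$ be a linear space of square complex matrices with $\dim\mathbb S\mathbb Y\ge\dim\mathbb Y$ for every subspace $\mathbb Y$. Then $\mathbb S\otimes\CC^{t\times t}$ contains an invertible matrix for some $t\ge1$.
\end{theorem}

The following consequence is closely related to a theorem of Crawley-Boevey on representations of quivers \cite{CB}.

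\begin{proposition}\label{prop:forms}
For each pencil $L$ there is a finite set $\Lambda$ of linear forms in $d$, with integer coefficients, such that:
\begin{itemize}
\item[$(1)$] $\nul(L(Z))\ge\lambda(d)$ for every $\lambda\in\Lambda$ and every $Z$ of dimensions $d$;
\item[$(2)$] if $\lambda(d)\le0$ for all $\lambda\in\Lambda$, then $L(Z)$ is invertible for some $t\ge1$ and some $Z$ of dimensions $td$.
\end{itemize}
\end{proposition}
\begin{proof}
For each label $v$, replace the identity of order $d_v$ in $L$ by an additional variable $Z_v$ of type $(v,v)$. Let $v$ occur $N_v$ times in the list of labels. After sorting by label, $L$ becomes $\sum_aL_a\otimes Z_a$, acting on $\bigoplus_v\CC^{N_v}\otimes\CC^{d_v}$. If $Z_a$ has type $(a',a'')$, then $L_a$ is a constant matrix from $\CC^{N_{a''}}$ to $\CC^{N_{a'}}$. The values of this sum form a linear space $\mathbb S(d)$.

For each choice of subspaces $\mathbb U_v\subset\CC^{N_v}$, put
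\[
\mathbb W_v=\sum_{a:\ a'=v}L_a\mathbb U_{a''},\qquad
\lambda(d)=\sum_v(\dim\mathbb U_v-\dim\mathbb W_v)\,d_v .
\]
Let $\Lambda$ be the finite set of these forms. Every member of $\mathbb S(d)$ maps $\bigoplus_v\mathbb U_v\otimes\CC^{d_v}$ into $\bigoplus_v\mathbb W_v\otimes\CC^{d_v}$. This proves $(1)$.

For $(2)$, let $\mathbb Y$ be any subspace. Take $\mathbb U_v$ to be the span of the vectors $(I\otimes g^T)y_v$, where $y_v$ is the $v$th component of some $y\in\mathbb Y$ and $g\in\CC^{d_v}$. Then $\mathbb Y\subset\bigoplus_v\mathbb U_v\otimes\CC^{d_v}$. Setting one variable equal to a rank-one matrix $zg^T$ and the others equal to zero shows that $\bigl(L_a(I\otimes g^T)y_{a''}\bigr)\otimes z\in\mathbb S(d)\mathbb Y$. Hence $\mathbb S(d)\mathbb Y\supset\bigoplus_v\mathbb W_v\otimes\CC^{d_v}$, and
\[
\dim\mathbb Y-\dim\mathbb S(d)\mathbb Y\le\lambda(d)\le0.
\]
By Theorem~\ref{thm:nc}, the space $\mathbb S(td)=\mathbb S(d)\otimes\CC^{t\times t}$ has an invertible member for some $t$. After a small perturbation, its additional variables $Z_v$ are invertible too. Multiplying the block rows labeled $v$ by $Z_v^{-1}$ restores the identities and gives an invertible value of the original pencil.
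\end{proof}

\subsection{The effect of one level of inversion}

Fix a formula $\Phi$. We call $d$ \emph{$j$-admissible} if, for some $t\ge1$, the set $\cM(td)$ contains a matrix at which all subexpressions of $\Phi$ of depth at most $j$ are defined. Every $d$ is $0$-admissible.

The next theorem limits how much one further level of inverses can exclude. It rests on two facts: the nullity of a matrix is at most its order, and the forms in Proposition~\ref{prop:forms} are integral. The rounding step resembles lower bounds for the rank of cutting planes \cite{CCH}.

\begin{theorem}\label{thm:step}
Let $x$ and $e$ be vectors of nonnegative integers. Suppose that $\Phi$ is defined at some matrix in $\cM(e)$ and, for some integer $N\ge1$, at some matrix in $\cM(x+Ne)$. Let $s\ge0$ be an integer, and let $\mu$ be the largest block size $n_i$ in $x+se$. If $x+se$ is $j$-admissible, then $x+(s+\mu)e$ is $(j+1)$-admissible.
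\end{theorem}
\begin{proof}
Put $d=x+(s+\mu)e$. Let $f^{-1}$ be a subexpression of $\Phi$ of depth at most $j+1$, and let $\lambda$ be one of the forms of the pencil $L_f$. The expression $f$ is invertible wherever $\Phi$ is defined. It is also defined at a matrix in $\cM(t(x+se))$ for some $t$, and there its nullity is at most $t\mu$. Propositions~\ref{prop:lin} and~\ref{prop:forms}(1) give
\[
\lambda(e)\le0,\qquad \lambda(x+Ne)\le0,\qquad \lambda(x+se)\le\mu .
\]
If $\lambda(e)=0$, then $\lambda(d)=\lambda(x+Ne)\le0$. Otherwise $\lambda(e)\le-1$, and $\lambda(d)=\lambda(x+se)+\mu\lambda(e)\le0$.

By Proposition~\ref{prop:forms}(2), $\det L_f(Z)$ is a nonzero polynomial in dimensions $t_fd$ for some $t_f$. Direct sums show that the same holds for each multiple of $t_f$. There are finitely many $f$, so for a common multiple $t$ there is a point $Z$ of dimensions $td$ at which all $L_f(Z)$ are invertible. By Proposition~\ref{prop:lin} and induction on the depth, each of these $f$ is defined and invertible at the corresponding matrix in $\cM(td)$.
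\end{proof}

\section{The minimal depth}\label{sec:main}

\subsection{Double saddle-point matrices with prescribed nullities}\label{sec:double}

Here $G$ is the path on three vertices. The \emph{profile} of \eqref{eq:K} is $\pi=(n,m,p,\alpha,\beta,\gamma)$, where $\alpha$, $\beta$, $\gamma$ are the nullities of $A$, $D$, $E$. If $\K$ is invertible, then $[\,B\ \ C^T]$ is injective on $\ker(A)\times\ker(E)$, and $[B^T;C]$ is injective on $\ker(D)$. Hence
\begin{equation}\label{eq:nec}
\alpha+\gamma\le m,\qquad \beta\le n+p .
\end{equation}
Accordingly, we call $A$, $E$ or $D$ \emph{maximally rank deficient} if $\alpha=m$, $\gamma=m$ or $\beta=n+p$, respectively. Let $\cC(\pi)$ consist of the members of $\cS(G)$ whose profile is a positive integer multiple of $\pi$.

\begin{theorem}\label{thm:one}
Let $\pi$ be the profile of an invertible matrix \eqref{eq:K} with $A,D,E\succeq0$ and $n,m,p\ge1$. Then $\dep\cC(\pi)=1$ if one of the following holds:
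\[
(i)\ \alpha=m;\qquad (ii)\ \gamma=m;\qquad (iii)\ \beta=n+p;\qquad (iv)\ \alpha=n,\ \gamma=p,\ m=n+p.
\]
In all other cases $\dep\cC(\pi)=2$.
\end{theorem}
\begin{proof}
The depth is at most two by Corollary~\ref{cor:two}. It is at least one, since a formula without inverses stays bounded at $\delta\K$ as $\delta\to0$.

\emph{Step 1: formulas of depth one.} This step follows \cite{BGT,EG}. Let $F\succeq0$, let $R$ have $\nul(F)$ rows, and suppose $F_+=F+R^TR\succ0$. Put $X=F_+^{-1}R^T$. The restriction of $R$ to $\ker(F)$ is bijective, and $XRz=z$ for $z\in\ker(F)$. Hence $RX=I$ and $FX=0$. Multiplication now verifies that, for any $H$,
\begin{equation}\label{eq:EG}
\bmat{F&R^T\\R&H}^{-1}=\bmat{F_+^{-1}-X(I+H)X^T&X\\X^T&0}.
\end{equation}
In case $(i)$, $E$ is invertible by \eqref{eq:nec}. Eliminate the third block and use \eqref{eq:EG} with $F=A$, $R=B$ and $H=-D-C^TE^{-1}C$. Only $A+B^TB$ and $E$ are inverted. Case $(ii)$ is symmetric. In case $(iii)$, apply \eqref{eq:EG} to a permutation of $-\K$, with $F=D$ and $R=-[B^T;C]$. Only $D+BB^T+C^TC$ is inverted. In case $(iv)$, the matrix $R=[\,B\ \ C^T]$ is square, $R^{-1}=R^T(BB^T+C^TC)^{-1}$, and
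\[
\bmat{0&R^T\\R&-D}^{-1}=\bmat{R^{-1}DR^{-T}&R^{-1}\\R^{-T}&0}.
\]

\emph{Step 2: reduction to three situations.} Assume that $(i)$--$(iv)$ all fail and that $\Phi$, of depth one, inverts $\cC(\pi)$. Choose rational numbers $u,w$ with
\[
\alpha\le u\le n,\qquad \gamma\le w\le p,\qquad \beta\le u+w\le m,
\]
and scale $\pi,u,w$ so that all entries are even integers. We obtain a matrix with this profile as the direct sum of
\begin{itemize}
\item $u$ pairs $\cE_{12}^{ab}$, exactly $\alpha$ of them with $a=0$;
\item $w$ pairs $\cE_{32}^{ab}$, exactly $\gamma$ of them with $a=0$;
\item $n-u$ singles $\cE_1$, $m-u-w$ singles $\cE_2$, and $p-w$ singles $\cE_3$.
\end{itemize}
Here $b=0$ for exactly $\beta$ of the $u+w$ pairs, chosen freely. Call the summands that occur \emph{available}. Then:
\begin{quote}
$(*)$\quad $\Phi$ inverts every $\K\in\cS(G)$ that has the same profile as a direct sum of copies of available matrices.
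\end{quote}
Indeed, adding further available summands to $\K$ produces a member of $\cC(\pi)$.

We claim that, up to exchanging blocks $1$ and $3$, one of the following lists can be made available:
\[
\text{(a)}\ \ \cE_i,\ \cE_j;\qquad
\text{(b)}\ \ \cE_i,\ \cE_{ij}^{10};\qquad
\text{(c)}\ \ \cE_1,\ \cE_{12}^{0b},\ \cE_{32}^{0b}.
\]
In (a) and (b) the vertices $i,j$ are adjacent, and in (c) both pairs have the same $b$.

Suppose first that $\alpha+\gamma=m$. Then $\alpha,\gamma>0$, because $(i)$ and $(ii)$ fail. Since $(iv)$ fails, we may assume $\alpha<n$. Take $u=\alpha$ and $w=\gamma$. If $\beta=m$, we get (c) with $b=0$. Otherwise $m-\beta\ge2$ after scaling, and we can arrange (c) with $b=1$.

Now let $\alpha+\gamma<m$. We also have $\beta<n+p$, because $(iii)$ fails. There are three cases.
\begin{itemize}
\item If $\beta=m$, then $\alpha+\gamma<m<n+p$, and we may assume $\alpha<n$. Take $(u,w)=(\alpha,\gamma)+\theta(n-\alpha,p-\gamma)$ with $0<\theta<1$ and $u+w=m$. Then $\alpha<u<n$, which gives (b) with $(i,j)=(1,2)$.
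\item If $\alpha+\gamma=n+p$, take $u=n$ and $w=p$. All pairs have $a=0$, and $\beta<u+w<m$. This gives (b) with $i=2$.
\item Otherwise $\max\{\alpha+\gamma,\beta\}<\min\{m,n+p\}$. Taking $u+w$ equal to the left-hand side gives (a).
\end{itemize}

\emph{Step 3: a singular matrix at which $\Phi$ is defined.} We apply Theorem~\ref{thm:step} with $N=2$ and $s=0$ to the data below. In (a) and (b) the sizes listed are $(n_i,n_j)$ and the remaining block is empty. In (c) we put $\mathcal I=\{1,3\}$ if $b=0$, and $\mathcal I=\{1,2,3\}$ if $b=1$.
\[
\begin{array}{c|l|c|c|c}
&\text{rectangles}&x&e&x+e\\ \hline
\text{(a)}&\{i,j\}\times\{i,j\}&(1,1;0)&(1,1;3)&(2,2;3)\\
\text{(b)}&\{i\}\times\{i,j\},\ \{i,j\}\times\{i\}&(1,1;0,0)&(2,1;2,2)&(3,2;2,2)\\
\text{(c)}&\{1,2\}\times\{1\},\ \{2\}\times\{1,3\},\ \mathcal I\times\{2\}&(1,1,1;0,0,1)&(2,2,1;2,2,2)&(3,3,2;2,2,3)
\end{array}
\]
By $(*)$, it suffices to find direct sums of available matrices in $\cM(e)$ and $\cM(x+2e)$. In (a), take one and three copies of $\cE_i\oplus\cE_j$.

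In (b), $\cE_i$ lies in $\cM(1,0;1,0)$ and in $\cM(1,0;0,1)$, and the pair lies in $\cM(1,1;1,1)$. Thus $\cE_i\oplus\cE_{ij}^{10}\in\cM(e)$, and
\[
x+2e=(1,0;1,0)+(1,0;0,1)+3\,(1,1;1,1).
\]
In (c), $\cE_1$ lies in $\cM(1,0,0;1,0,0)$. The pair $\cE_{12}^{0b}$ lies in $\cM(1,1,0;1,0,1)$ and in $\cM(1,1,0;0,1,1)$, and $\cE_{32}^{0b}$ lies in $\cM(0,1,1;0,1,1)$. The direct sum of the three matrices lies in $\cM(e)$, and
\[
x+2e=3\,(1,0,0;1,0,0)+(1,1,0;1,0,1)+(1,1,0;0,1,1)+3\,(0,1,1;0,1,1).
\]

In each case $\mu=1$, so $x+e$ is $1$-admissible. Hence $\Phi$ is defined at some $\K\in\cM(t(x+e))$. The order of $\K$ is $4t$, $5t$ or $8t$, and its rank is at most $3t$, $4t$ or $7t$, respectively. So $\K$ is singular.

On the other hand, consider the direct sum of $t$ copies of
\[
\text{(a)}\ \ \cE_i^{\oplus2}\oplus\cE_j^{\oplus2},\qquad
\text{(b)}\ \ \cE_i\oplus(\cE_{ij}^{10})^{\oplus2},\qquad
\text{(c)}\ \ \cE_1^{\oplus2}\oplus\cE_{12}^{0b}\oplus(\cE_{32}^{0b})^{\oplus2}.
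\]
It has the same block sizes as $\K$, and the ranks of its diagonal blocks are at least those of $\K$. Indeed, $K_{jj}=0$ in (b), while in (c) we have $\rank(K_{11})\le2t$, $\rank(K_{22})\le3bt$ and $K_{33}=0$. By $(*)$ and Proposition~\ref{prop:complex}, $\K$ is invertible. This is a contradiction.
\end{proof}

\subsection{Multiple saddle-point matrices}

\begin{theorem}\label{thm:many}
Let $G$ be a connected bipartite graph with $k\ge2$ vertices.
\begin{itemize}
\item[$(1)$] If $G$ is a path, then $\dep\cS(G)=\dep\cS_0(G)=\lceil\log_2(k+1)\rceil$.
\item[$(2)$] If $G$ is a star with $r=k-1\ge2$ leaves, then $\dep\cS(G)=\dep\cS_1(G)=1+\lceil\log_2r\rceil$, whereas $\dep\cS_0(G)\le2$.
\item[$(3)$] In all cases, $\dep\cS(G)\ge\dep\cS_1(G)\ge\log_3(2k+1)$. If $G$ is a tree, then $\dep\cS(G)\le2+\log_{3/2}(k-1)$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Upper bounds.} A single vertex needs depth one. A path with at most $2^h-1$ vertices splits at a middle vertex into paths with at most $2^{h-1}-1$ vertices. Proposition~\ref{prop:split} and induction give depth at most $h$.

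For a star with at most $2^{h-1}$ leaves, split the leaves into two nonempty groups of at most $2^{h-2}$. A group with one leaf needs depth one, and a larger group forms a smaller star with the center. Induction again gives depth at most $h$. If the diagonal blocks are definite, eliminating all leaves at once gives depth two.

A tree with $k\ge3$ has a vertex $c$ such that each component of $G-c$ has at most $\lfloor k/2\rfloor\le2(k-1)/3$ vertices. Put components into $V_1$, in decreasing order of size, until $|V_1|\ge(k-1)/3$. Then both $G_1$ and $G_2$ have between $1$ and $2(k-1)/3$ edges. A single edge needs depth at most two, so the upper bound in $(3)$ follows by induction.

\emph{Lower bounds.} Let $\Phi$ have depth $h\ge1$ and invert $\cS_0(G)$. By Proposition~\ref{prop:complex} with $r_i=n_i$, every complex matrix with pattern $G$ at which $\Phi$ is defined is invertible. Therefore
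\begin{equation}\label{eq:count}
\sum_in_i\le\sum_\tau\rho_\tau\qquad\text{for every $h$-admissible $d$.}
\end{equation}
The formula is defined at all direct sums of singles. In $(2)$ and $(3)$ we assume that $\Phi$ inverts $\cS_1(G)$. It is then defined at all direct sums of singles and pairs $\cE_{ij}^{10}$. To place such a sum in $\cM(d)$, we charge its summands to rectangles. A single $\cE_i$ uses one unit of rank in any rectangle containing $(i,i)$.

\emph{Proof of $(1)$.} Number the vertices along the path. For $\tau=0,\dots,k$, take $\mathcal I_\tau=\mathcal J_\tau=\{\tau,\tau+1\}\cap\{1,\dots,k\}$. Let $x$ have all sizes $1$ and all ranks $0$, and let all entries of $e$ be $1$. Then $\bigoplus_i\cE_i\in\cM(e)$.

The vector $x+ke$ has sizes $k+1$ and ranks $k$. Charge $i$ copies of $\cE_i$ to rectangle $i$, and $k+1-i$ copies to rectangle $i-1$. Each rectangle receives $k$ units, so this direct sum lies in $\cM(x+ke)$.

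The block sizes of $x+se$ equal $s+1$. By Theorem~\ref{thm:step} and induction, $x+(2^j-1)e$ is $j$-admissible. Now \eqref{eq:count} reads $k2^h\le(k+1)(2^h-1)$, that is, $2^h\ge k+1$.

\emph{Proof of $(2)$.} Call the center $0$ and the leaves $1,\dots,r$. The rectangles are block row $0$, block column $0$, and the $r$ diagonal positions of the leaves. Let all entries of $e$ be $1$. Let $x$ agree with $e$, except that the $r$ leaf rectangles have rank $0$. A pair $\cE_{0l}^{10}$ uses one unit in each of the first two rectangles. Hence
\[
\bigoplus_{i=0}^r\cE_i\in\cM(e),\qquad
\bigoplus_{l=1}^r\bigl(\cE_{0l}^{10}\oplus\cE_l^{\oplus(r-1)}\bigr)\in\cM(x+(r-1)e).
\]

We claim that $x$ itself is $1$-admissible. Let $f^{-1}$ be a subexpression of depth one and type $(i,i)$. Choose a leaf $l$ with $i\in\{0,l\}$. The set $\cM(x)$ contains $\cE_{0l}^{10}\oplus O$, where $O$ is the zero matrix with blocks of size one at the other leaves. The expression $f$ has no inverses, so it is defined at this matrix. Block $i$ of $O$ is empty, so the value is the nonzero scalar $f(\cE_{0l}^{10})$. Thus each such $f$ is a nonzero polynomial in the parameters of $\cM(x)$, and all of them are nonzero at a common point. This proves the claim.

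By Theorem~\ref{thm:step}, $x+se$ is $h$-admissible for $s=2^{h-1}-1$. Inequality \eqref{eq:count} becomes $(r+1)(s+1)\le2(s+1)+rs$, that is, $r\le s+1=2^{h-1}$.

\emph{Proof of $(3)$.} Let $\mathcal N_i$ consist of $i$ and its neighbors. For each vertex $i$ take the two rectangles $\{i\}\times\mathcal N_i$ and $\mathcal N_i\times\{i\}$, and add the extra rectangle $\{1\}\times\{1\}$. Let $x$ have all sizes $1$ and all ranks $0$. Let $e$ have all sizes $2$ and all $2k+1$ ranks equal to $1$. Then $\bigoplus_i\cE_i^{\oplus2}\in\cM(e)$.

The vector $x+ke$ has sizes $2k+1$ and ranks $k$. Choose a spanning tree rooted at vertex $1$, and let $w_i$ be the number of vertices in the subtree rooted at $i$. For each vertex $l\ne1$ with parent $i$, take $w_l$ copies of $\cE_{il}^{10}$. Charge each copy one unit in each of the two rectangles of $i$. This leaves $k-w_i+1$ units in each rectangle of $i$.

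If $i\ne1$, the pairs occupy $(w_i-1)+w_i$ dimensions of block $i$. The remaining $2(k-w_i+1)$ dimensions are filled with singles, which use exactly the remaining units. In block $1$ the pairs occupy $k-1$ dimensions. The remaining $k+2$ are filled with singles, which use the two remaining units of vertex $1$ and the $k$ units of the extra rectangle. Thus $\Phi$ is defined at a matrix in $\cM(x+ke)$.

The block sizes of $x+se$ equal $2s+1$, so Theorem~\ref{thm:step} takes $s$ to $3s+1$. Hence $x+se$ is $h$-admissible for $s=(3^h-1)/2$. Inequality \eqref{eq:count} gives $k(2s+1)\le(2k+1)s$. Thus $s\ge k$, and $3^h\ge2k+1$.
\end{proof}

We end with an application to ideal preconditioners, for which the preconditioned matrix has a minimal polynomial of bounded degree. The Schur complement preconditioner of \cite{MGW} has this property. For maximally rank deficient leading blocks, so does the augmentation preconditioner of \cite{GS}, which has no nested inverses.

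\begin{corollary}\label{cor:prec}
Let $\cC$ be one of the classes $\cS(G)$, $\cS_0(G)$ or $\cC(\pi)$. Let $\Psi$ be a formula that is defined and nonsingular on $\cC$. If the degree of the minimal polynomial of $\Psi(\K)\K$ is bounded for $\K\in\cC$, then $\Psi$ has depth at least $\dep\cC$.
\end{corollary}
\begin{proof}
Choose $\K_0\in\cC$ for which the minimal polynomial $\varphi$ has the largest degree. For $\K\in\cC$ we have $\K_0\oplus\K\in\cC$. The minimal polynomial for this sum is a multiple of $\varphi$, so it equals $\varphi$. Hence $\varphi(\Psi(\K)\K)=0$ throughout $\cC$. Since $\varphi(0)\ne0$, we can write $\varphi(z)=\varphi(0)(1-zg(z))$ with a real polynomial $g$. Then $g(\Psi\K)\Psi$ inverts $\cC$, and its depth is at most that of $\Psi$.
\end{proof}

\section{Concluding remarks and future work}\label{sec:end}

Rank deficiency affects the depth in two opposite ways. If a diagonal block of \eqref{eq:K} is known to be maximally rank deficient, nested inverses disappear. Apart from case $(iv)$ of Theorem~\ref{thm:one}, no other profile has this effect. If a singular diagonal block is merely allowed, the depth is at least logarithmic in the number of blocks for every connected pattern.

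Several questions remain. The two bounds for general trees differ asymptotically by a factor of about $2.7$, and we do not know the exact depth. Our lower bounds concern exact inverses and ideal preconditioners. They do not cover formulas with pseudoinverses, or preconditioners that are only required to give a bounded condition number. Finally, the matrix $\Sigma$ in \eqref{eq:inv} is in general nonsymmetric, and we have not studied the numerical stability of this formula.

\begin{thebibliography}{99}\small
\bibitem{BSZ} A. Beigl, J. Sogn, W. Zulehner, Robust preconditioners for multiple saddle point problems and applications to optimal control problems, SIAM J. Matrix Anal. Appl. 41 (2020); arXiv:1912.09995.
\bibitem{BGT} F. P. A. Beik, C. Greif, M. Trummer, On the invertibility of matrices with a double saddle-point structure, Linear Algebra Appl. 699 (2024) 403--420.
\bibitem{BB26} L. Bergamaschi, M. Bergamaschi, Block diagonal preconditioners for arrow-shaped multiple saddle-point linear systems, arXiv:2610.17940 (2026).
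\bibitem{BR} J. Berstel, C. Reutenauer, Noncommutative Rational Series with Applications, Cambridge University Press, 2011.
\bibitem{Bradley} S. Bradley, Ideal preconditioners for saddle point systems with a rank-deficient leading block, arXiv:1807.08590 (2018).
\bibitem{BG26} S. Bradley, C. Greif, Classification of double saddle-point systems, arXiv:2605.14157 (2026).
\bibitem{CCH} V. Chv\'atal, W. Cook, M. Hartmann, On cutting-plane proofs in combinatorial optimization, Linear Algebra Appl. 114/115 (1989) 455--499.
\bibitem{CB} W. Crawley-Boevey, On homomorphisms from a fixed representation to a general representation of a quiver, Trans. Amer. Math. Soc. 348 (1996) 1909--1919.
\bibitem{EG} R. Estrin, C. Greif, On nonsingular saddle-point systems with a maximally rank deficient leading block, SIAM J. Matrix Anal. Appl. 36 (2015) 367--384.
\bibitem{FR} M. Fortin, C. Reutenauer, Commutative/noncommutative rank of linear matrices and subspaces of matrices of low rank, S\'em. Lothar. Combin. 52 (2004) B52f.
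\bibitem{GGOW} A. Garg, L. Gurvits, R. Oliveira, A. Wigderson, Operator scaling: theory and applications, Found. Comput. Math. 20 (2020) 223--290.
\bibitem{GBM} A. Gillman, A. H. Barnett, P.-G. Martinsson, A spectrally accurate direct solution technique for frequency-domain scattering problems with variable media, BIT 55 (2015) 141--170.
\bibitem{GG} G. H. Golub, C. Greif, On solving block-structured indefinite linear systems, SIAM J. Sci. Comput. 24 (2003) 2076--2092.
\bibitem{GS} C. Greif, D. Sch\"otzau, Preconditioners for saddle point linear systems with highly singular (1,1) blocks, Electron. Trans. Numer. Anal. 22 (2006) 114--121.
\bibitem{Heller} D. Heller, Some aspects of the cyclic reduction algorithm for block tridiagonal linear systems, SIAM J. Numer. Anal. 13 (1976) 484--496.
\bibitem{HW} P. Hrube\v{s}, A. Wigderson, Non-commutative arithmetic circuits with division, Theory Comput. 11 (2015) 357--393.
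\bibitem{KPV} I. Klep, J. E. Pascoe, J. Vol\v{c}i\v{c}, Regular and positive noncommutative rational functions, J. London Math. Soc. 95 (2017); arXiv:1605.03188.
\bibitem{MGW} M. F. Murphy, G. H. Golub, A. J. Wathen, A note on preconditioning for indefinite linear systems, SIAM J. Sci. Comput. 21 (2000) 1969--1972.
\bibitem{Reu} C. Reutenauer, Inversion height in free fields, Selecta Math. (N.S.) 2 (1996) 93--109.
\bibitem{SZ} J. Sogn, W. Zulehner, Schur complement preconditioners for multiple saddle point problems of block tridiagonal form with application to optimization problems, IMA J. Numer. Anal. 39 (2019); arXiv:1708.09245.
\bibitem{Watt} S. M. Watt, Pivot-free block matrix inversion, in: Challenges in Symbolic Computation Software, Dagstuhl Seminar Proceedings 06271, 2006.
\end{thebibliography}

\end{document}
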